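\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Fast Inversion of Quasiseparable Vandermonde-like Matrices of High Order and Displacement Rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perera, Bonik and Olshevsky showed that all entries of the inverse of an $n\times n$ Vandermonde-like matrix of displacement rank $\alpha$ can be computed in $\mathcal{O}(\alpha n^2)$ operations when the underlying polynomials are quasiseparable of order one. We allow recurrence relations with quasiseparable generators of any order $m$, and we remove both parameters from the cost, entirely or almost entirely. Let the matrix be invertible, with nonzero nodes, and put $r=\alpha+m+1$. Over any field, its inverse can be computed deterministically in at most $650\,n^2$ field operations once $n$ exceeds a very large threshold depending on $r$. It can be computed in $n^2(\log r)^{\mathcal{O}(1)}$ operations if $r\le n^{1/11}$, and in $\mathcal{O}(r^{\eps}n^2)$ operations, for every $\eps>0$, if $r\le n^{1/3}$. The last bound uses the recent theorem that the dual exponent of matrix multiplication is at least $1/2$. All results concern exact arithmetic.
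\end{abstract}

\section{Introduction}
Given nodes $x_1,\dots,x_n$ and polynomials $Q=\{Q_0,\dots,Q_{n-1}\}$ with $\deg Q_k=k$, the polynomial Vandermonde matrix is
\[
V_Q=\begin{bmatrix}Q_0(x_1)&\cdots&Q_{n-1}(x_1)\\ \vdots&&\vdots\\ Q_0(x_n)&\cdots&Q_{n-1}(x_n)\end{bmatrix}.
\]
Since the work of Traub \cite{T66}, $\mathcal{O}(n^2)$ inversion algorithms have been found for increasingly general systems $Q$, and then for the Vandermonde-like matrices that share the displacement structure of $V_Q$ \cite{KO97}. Two parameters measure this generality: the displacement rank $\alpha$, and the quasiseparable order $m$ of the recurrence relations. The theorem we improve is \cite[Theorem 7.1]{PBO14}, which gives the cost $\mathcal{O}(\alpha n^2)$ for three families of order one. Table \ref{tbl} lists related bounds. There, $\omega$ is an exponent of matrix multiplication, and $\pl(t)$ stands for a factor $(\log t)^{\mathcal{O}(1)}$.

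\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Matrices & Cost of all entries of the inverse & Reference\\
\hline
$V_Q$, monomials & $\mathcal{O}(n^2)$ & \cite{T66}\\
$V_Q$, fixed order $m$ & $\mathcal{O}(n^2)$, constant depends on $m$ & \cite{BEGOTZ10}\\
rank $\alpha$, order one & $\mathcal{O}(\alpha n^2)$ & \cite{PBO14}\\
rank $\alpha$, shift operators & an $n\times\alpha\times n$ product, up to $n^{o(1)}$ & \cite{CK21}\\
rank $\alpha$, order $m$ & $\alpha m^{\omega}n^2\pl(n)$ after preprocessing & \cite{DGPRR18}, column by column\\
\hline
rank $\alpha$, order $m$, $n\ge n_0(r)$ & $650\,n^2$ & Theorem \ref{thm:main}(a)\\
rank $\alpha$, order $m$, $r\le n^{1/11}$ & $n^2\pl(r)$ & Theorem \ref{thm:main}(b)\\
rank $\alpha$, order $m$, $r\le n^{1/3}$ & $\mathcal{O}(r^\eps n^2)$ & Theorem \ref{thm:main}(c)\\
\hline
\end{tabular}
\caption{Explicit inversion of structured matrices; $r=\alpha+m+1$.}\label{tbl}
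\end{table}

Superfast algorithms \cite{BJMS17,DGPRR18,KN26} solve structured systems, or produce a compressed inverse, in subquadratic time. They leave the task of expanding that inverse into its $n^2$ entries. For shift operators, Casacuberta and Kyng \cite{CK21} reduce the expansion to a rectangular matrix product. For operators of order $m$ one must in addition solve $n$ different triangular quasiseparable systems. That step is the main subject of this paper.

\subsection{Displacement equations and Vandermonde-like matrices}
We work over a fixed field $\F$. Write the recurrence relations of $Q$ as
\[
Q_0=\tau_0,\qquad Q_k(x)=\tau_k\,x\,Q_{k-1}(x)-\sum_{j<k}a_{jk}Q_j(x),\qquad \tau_k\ne0 .
\]
Let $M_Q$ be the unit upper triangular matrix with entries $[M_Q]_{j+1,k+1}=a_{jk}$ for $j<k$. Let $N_Q$ have $\tau_1,\dots,\tau_{n-1}$ on its superdiagonal and zeros elsewhere. Put
\[
W=N_QM_Q^{-1},\qquad \xi_j=1/x_j,\qquad D=\diag(\xi_1,\dots,\xi_n).
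\]
The nodes are nonzero, but they need not be distinct. The matrix $W$ is strictly upper triangular, and its superdiagonal entries $\tau_k$ are nonzero.

\begin{definition}[\cite{KO97,PBO14}]
The Vandermonde-like matrix with generator $G\in\F^{n\times\alpha}$, $B\in\F^{\alpha\times n}$ is the unique solution $R$ of
\begin{equation}\label{eq:disp}
DR-RW=GB .
\end{equation}
\end{definition}

\begin{example}
The matrix $V_Q$ satisfies \eqref{eq:disp} with $\alpha=1$, $G=[\xi_1,\dots,\xi_n]^T$ and $B=\tau_0e_1^TM_Q^{-1}$.
\end{example}

\subsection{Quasiseparable matrices and polynomials}
\begin{definition}
The system $Q$ has generators of order $m\ge1$ if
\[
[M_Q]_{ij}=\tilde p_i\tilde A_{i+1}\cdots\tilde A_{j-1}\tilde q_j\qquad(i<j)
\]
for given $\tilde p_i\in\F^{1\times m}$, $\tilde A_i\in\F^{m\times m}$ and $\tilde q_j\in\F^{m\times1}$.
\end{definition}
This is the representation of Eidelman and Gohberg \cite{EG99}.

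\begin{example}
The quasiseparable, semiseparable and well-free polynomials of \cite{PBO14} have generators of order $2$, which are read off from their recurrence relations \cite[Section 3]{PBO14}. More generally, $(H,m)$-quasiseparable polynomials have generators of order $m+1$. Indeed, the strictly upper part of $M_Q$ is the upper part of their Hessenberg matrix, scaled by columns and shifted by one place.
\end{example}

\subsection{Inversion formula}
Let $R$ be invertible. Multiplying \eqref{eq:disp} by $R^{-1}$ on both sides gives
\[
R^{-1}D-WR^{-1}=\widehat G\widehat B,\qquad \widehat G=R^{-1}G,\quad \widehat B=BR^{-1}.
\]
Hence the $j$-th columns $y_j$ of $R^{-1}$ and $b_j$ of $\widehat B$ are related by
\begin{equation}\label{eq:col}
(\xi_jI-W)\,y_j=\widehat G\,b_j,\qquad j=1,\dots,n .
\end{equation}
Forming the right-hand sides directly costs about $\alpha$ operations per entry of $R^{-1}$. Solving each system separately has a cost per entry that grows with $m$. We have to avoid both costs.

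\subsection{Cost model and known algorithms}
An operation is an addition, subtraction, multiplication, division or equality test in $\F$. Work on indices is not counted. Constants and thresholds may depend on $\F$, but never on the data.

Let $\mu(K,r)$ be the least length of a division-free straight-line program that multiplies a $K\times r$ by an $r\times K$ matrix with indeterminate entries. Such a program is valid over every commutative $\F$-algebra, and $\mu(K,r)\ge K^2$. We use the following results.

\begin{enumerate}
\item[(F1)] Polynomials of degree $\mathcal{O}(t)$ can be multiplied, evaluated at $t$ points and interpolated at $t$ distinct points in $t\pl(t)$ operations. A linear program for a matrix yields one for its transpose, with a constant factor overhead up to the input and output sizes \cite{BCS97,P01}.
\item[(F2)] Matrices of size $K$ can be multiplied, and triangular ones inverted, in $\mathcal{O}(K^{5/2})$ operations \cite{CW90,BCS97}.
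\item[(F3)] Let $Z$ be the lower shift matrix. Given a factorization of $Y-ZYZ^T$ with inner dimension $\beta\le n$, a linear system with the $n\times n$ matrix $Y$ can be solved deterministically in $\beta^2n\pl(n)$ operations \cite[Theorem 1.1]{KN26}.
\item[(F4)] We have $\mu(K,r)\le K^2\pl(K)$ for $r\le K^{0.172}$ \cite{C82,W18}. For a small field one works in an extension of degree $\mathcal{O}(\log K)$.
\item[(F5)] Over every field, $\mu(r^2,r)=\mathcal{O}(r^{4+\eps})$ for every $\eps>0$. This is the case $(a,b,c)=(2,2,1)$ of \cite[Theorem 1.2]{ABZ26}, which builds on \cite{O26}; see also \cite{U26}.
\end{enumerate}

\subsection{Main results}
Throughout, $r=\alpha+m+1$ and $n\ge r^3$. Theorem \ref{thm:main} gives the three bounds at the bottom of Table \ref{tbl}. Since there are $n^2$ outputs, bound (a) is optimal up to an absolute constant, and bound (c) has the optimal exponent.

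Bound (a) removes the factor $\alpha$ from the theorem of \cite{PBO14} for large $n$, and it does so for every order $m$. The point of (b) and (c) is that $m$ may be a power of $n$. For bounded $m$, the approach of \cite{CK21} together with (F5) already leads to $n^{2+o(1)}$ operations, in a wider range of $\alpha$. For growing $m$, a blocked back substitution in \eqref{eq:col} takes $n/r$ products of shape $r\times r\times n$. With $r=n^a$ and the bounds of \cite{ABZ26}, these cost $n^{2+a^2/4+o(1)}$ operations, which is superquadratic for every $a>0$.

Section \ref{sec:rec} describes $W$ by a recurrence, and Section \ref{sec:gen} computes $\widehat G$ and $\widehat B$. Both use known techniques. In Section \ref{sec:transfer} we cut the rows of $R^{-1}$ into blocks and compute a small amount of data for each block. In Section \ref{sec:poly} we show that these data determine each block through a polynomial matrix of low degree, which leads to (b) and (c). Section \ref{sec:sums} recovers the blocks at a constant cost per entry, which leads to (a). Section \ref{sec:algo} contains the algorithm and the main theorem.

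\section{Recurrence relation matrices}\label{sec:rec}
The first lemma is a form of the inversion rule for triangular quasiseparable matrices \cite{EG99}.

\begin{lemma}\label{lem:state}
In $\mathcal{O}(m^2n)$ operations one can compute rows $p_i$, columns $q_i$ and square matrices $A_i$, all of size $m+1$, such that for every vector $v$
\begin{equation}\label{eq:state}
(Wv)_i=p_is_i,\qquad\text{where}\quad s_n=0,\quad s_{i-1}=A_is_i+q_iv_i .
\end{equation}
\end{lemma}
\begin{proof}
Take all undefined quantities to be zero. Let $u=M_Q^{-1}v$ and $\sigma_i=\sum_{j>i}\tilde A_{i+1}\cdots\tilde A_{j-1}\tilde q_ju_j$. Then
\[
u_i=v_i-\tilde p_i\sigma_i,\qquad \sigma_{i-1}=\tilde A_i\sigma_i+\tilde q_iu_i,\qquad (Wv)_i=\tau_iu_{i+1}.
\]
Hence \eqref{eq:state} holds with
\[
s_i=\begin{bmatrix}u_{i+1}\\ \sigma_i\end{bmatrix},\quad
p_i=\begin{bmatrix}\tau_i&0\end{bmatrix},\quad
A_i=\begin{bmatrix}0&-\tilde p_i\\0&\tilde A_i-\tilde q_i\tilde p_i\end{bmatrix},\quad
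q_i=\begin{bmatrix}1\\ \tilde q_i\end{bmatrix}.\qedhere
\]
\end{proof}
We call $s_0,\dots,s_n$ the \emph{states} of $v$.

The matrix $V=[W^{n-1}e_n,\dots,We_n,e_n]$ is upper triangular and invertible, and $WV=VZ^T$. It can be applied quickly by a product tree, as in \cite{DGPRR18}.

\begin{lemma}\label{lem:krylov}
After $r^3n\pl(n)$ operations of preprocessing, $V$ and $V^T$ can be applied to a vector in $r^2n\pl(n)$ operations.
\end{lemma}
\begin{proof}
For a row $w$, the entries of $wV$ are the coefficients, in reverse order, of the polynomial $w(I-zW)^{-1}e_n$. Put $\Theta_i=A_i+zq_ip_i$. By \eqref{eq:state}, this polynomial equals
\[
w_n+z\sum_{i<n}w_ip_i\Theta_{i+1}\cdots\Theta_{n-1}q_n .
\]
For an interval $J$ let $\Theta_J=\prod_{i\in J}\Theta_i$ and $\rho_J=\sum_{i\in J}w_ip_i\prod_{j\in J,\,j>i}\Theta_j$. Both have degree at most $|J|$. If $J'$ immediately precedes $J''$, then
\[
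\Theta_{J'\cup J''}=\Theta_{J'}\Theta_{J''},\qquad \rho_{J'\cup J''}=\rho_{J'}\Theta_{J''}+\rho_{J''}.
\]
We precompute the $\Theta_J$ on a balanced binary tree over $\{1,\dots,n-1\}$. The $\rho_J$ then cost $r^2n\pl(n)$ operations. This program is linear in $w$, so (F1) also gives products with $V$.
\end{proof}

\section{Generators of the inverse}\label{sec:gen}
We first deal with repeated nodes.

\begin{lemma}\label{lem:groups}
Let $R$ be invertible. After at most $n^2/2$ equality tests one can, for any $t$ with $\alpha\le t\le n$, split $\{1,\dots,n\}$ into $t$ nonempty groups of size at most $\lceil n/t\rceil$, each with distinct nodes.
\end{lemma}
\begin{proof}
Row $i$ of $R$ is $e_i^TGB(\xi_iI-W)^{-1}$. Rows with the same node therefore lie in a space of dimension at most $\alpha$, so no node occurs more than $\alpha$ times. List the indices so that equal nodes are adjacent, and deal them cyclically into the $t$ groups.
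\end{proof}

Next we reduce $R$ to a Toeplitz-like matrix by the method of structure transformation \cite{P01}.

\begin{lemma}\label{lem:gen}
Let $R$ be invertible. Apart from the tests in Lemma \ref{lem:groups}, the matrices $\widehat G$ and $\widehat B$ can be computed in $r^3n\pl(n)$ operations.
\end{lemma}
\begin{proof}
Compute $BV$ by Lemma \ref{lem:krylov}. The matrix $R'=RV$ satisfies $DR'-R'Z^T=G\,BV$, so
\[
R'=\sum_{e\ge0}D^{-e-1}G\,BV(Z^T)^e .
\]
This is a sum of $\alpha$ products of a diagonal matrix, the Vandermonde matrix $[x_i^{j-1}]$ and a triangular Toeplitz matrix. By (F1), a row can be multiplied by $R'$ in $\alpha n\pl(n)$ operations.

Take $\alpha$ groups $J_1,\dots,J_\alpha$ from Lemma \ref{lem:groups}, with indicator rows $u_1,\dots,u_\alpha$. Let $U$ have the rows $u_gD^k$, $0\le k<|J_g|$, listed group by group. Up to a column permutation, $U$ is block diagonal, and its blocks are invertible transposed Vandermonde matrices. It and its transpose can be applied in $n\pl(n)$ operations.

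Put $Y=UR'$. Since $u_gD^{k+1}R'-u_gD^kR'Z^T=u_gD^kG\,BV$, the matrix
\[
Y-ZYZ^T-(ZUG)(BV)
\]
vanishes outside the $\alpha$ rows at which a group begins. These rows can be computed from at most $2\alpha$ rows of $Y$, in $\alpha^2n\pl(n)$ operations. We thus have factorizations of $Y-ZYZ^T$ and of $Y^T-ZY^TZ^T$ with inner dimension $2\alpha$.

Finally, $\widehat G=VY^{-1}(UG)$ and $\widehat B=(BV)Y^{-1}U$. This takes $2\alpha$ applications of (F3) and $\mathcal{O}(\alpha)$ products with $U$, $U^T$ and $V$.
\end{proof}

\section{Transfer matrices}\label{sec:transfer}
Fix an integer $\delta$ and a block size $K$ such that
\begin{equation}\label{eq:K}
\delta\ge r,\qquad K=r\delta,\qquad K\delta\le n .
\end{equation}
Then $r^2\le K\le\delta^2$ and $K^{3/2}\le n$. Cut $\{1,\dots,n\}$ into $\lceil n/K\rceil$ consecutive \emph{blocks} of length $K$; the last may be shorter. A subscript $J$ on a vector, or on $\widehat G$, selects the rows in $J$.

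\begin{lemma}\label{lem:block}
For a block $J=\{i_0+1,\dots,i_1\}$ one can compute, in $\mathcal{O}(K^{5/2})$ operations, the diagonal block $W_J$ of $W$ and matrices $P_J,H_J,A_J$ such that every vector $v$ and its states satisfy
\begin{equation}\label{eq:block}
(Wv)_J=W_Jv_J+P_Js_{i_1},\qquad s_{i_0}=A_Js_{i_1}+H_Jv_J .
\end{equation}
\end{lemma}
\begin{proof}
For $J=\{i\}$ take $(W_J,P_J,H_J,A_J)=(0,p_i,q_i,A_i)$. If $J'$ immediately precedes $J''$ and $J=J'\cup J''$, substitution gives
\[
W_J=\begin{bmatrix}W_{J'}&P_{J'}H_{J''}\\0&W_{J''}\end{bmatrix},\quad
P_J=\begin{bmatrix}P_{J'}A_{J''}\\P_{J''}\end{bmatrix},\quad
H_J=\begin{bmatrix}H_{J'}&A_{J'}H_{J''}\end{bmatrix},\quad
A_J=A_{J'}A_{J''}.
\]
Binary splitting costs $\mathcal{O}(K^2r+Kr^2\log K+Kr^3)$ operations, and $r\le K^{1/2}$.
\end{proof}

Let $y_{Jj}$ be the part of the column $y_j$ that lies in the block $J$. Let $c_{Jj}\in\F^r$ consist of $b_j$ followed by the state $s_{i_1}$ of $y_j$, and put $F_J=[\widehat G_J\;\;P_J]$. By \eqref{eq:col} and \eqref{eq:block},
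\begin{equation}\label{eq:local}
(\xi_jI-W_J)\,y_{Jj}=F_Jc_{Jj}.
\end{equation}
Since $W_J^K=0$, this means
\begin{equation}\label{eq:T}
y_{Jj}=T_J(x_j)\,c_{Jj},\qquad T_J(x)=\sum_{e<K}x^{e+1}W_J^eF_J .
\end{equation}
We call $T_J$ the \emph{transfer matrix} of the block. Let $C_J$ be the matrix that selects the positions $1,\delta+1,2\delta+1,\dots$ of $J$. It has at most $r$ rows.

\begin{lemma}\label{lem:skeleton}
Given $\widehat G$ and $\widehat B$, all vectors $c_{Jj}$ and $C_Jy_{Jj}$ can be computed in
\[
\bigl(n^2r^2/K+nK^{3/2}\bigr)\pl(K)
\]
operations.
\end{lemma}
\begin{proof}
Fix a block, and let $L$ be $C_J$ stacked on $H_J$. It has at most $2r$ rows. Stack the matrices $LW_J^e$, $e<\delta$, vertically. Place the matrices $W_J^{\delta e}F_J$, $e<\delta$, side by side. Both results have dimensions $\mathcal{O}(K)$. Both are obtained with $\mathcal{O}(\log K)$ matrix products of that size, by repeated squaring as in \cite{KG85}.

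The product of these two matrices contains every $LW_J^eF_J$ with $e<\delta^2$, and hence all coefficients of $LT_J(x)$. By (F2) the cost so far is $K^{5/2}\pl(K)$ per block. The matrix $LT_J(x)$ has at most $2r^2$ entries, each of degree at most $K$. We evaluate them at all nodes, $K$ nodes at a time, in $r^2n\pl(K)$ operations.

Now process the blocks from the last to the first, starting from $s_n=0$. Once $c_{Jj}$ is known, the product $LT_J(x_j)c_{Jj}$ gives $C_Jy_{Jj}$ and $H_Jy_{Jj}$. Then \eqref{eq:block} gives the state needed for the preceding block. This costs $\mathcal{O}(r^2)$ for each pair $(J,j)$. There are at most $2n/K$ blocks.
\end{proof}

\section{Recovery of the inverse by polynomial matrix products}\label{sec:poly}
The transfer matrix has $K$ rows and degree $K$. The next lemma divides this degree by $r$, while at most doubling the number of columns. It uses the rows $C_Jy_{Jj}$ of the inverse that we have already computed. This saving is what gives the range $r\le n^{1/3}$.

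\begin{lemma}\label{lem:degree}
For each block $J$ one can compute, in $K^{5/2}\pl(K)$ operations, a polynomial matrix $E_J(\xi)$ of degree less than $\delta$, with at most $2r$ columns, such that
\[
y_{Jj}=E_J(\xi_j)\,\hat c_{Jj},\qquad \hat c_{Jj}=\begin{bmatrix}C_Jy_{Jj}\\c_{Jj}\end{bmatrix},\qquad j=1,\dots,n .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:local}, $W_Jy_{Jj}=\xi_jy_{Jj}-F_Jc_{Jj}$. Induction on $e$ gives
\begin{equation}\label{eq:obs}
C_JW_J^e\,y_{Jj}=\xi_j^{\,e}\,C_Jy_{Jj}-\sum_{i<e}\xi_j^{\,e-1-i}\,C_JW_J^iF_J\,c_{Jj},\qquad 0\le e<\delta .
\end{equation}
The superdiagonal of $W_J$ has no zero entry. So, whenever $i+e\le|J|$, row $i$ of $W_J^e$ has its first nonzero entry in column $i+e$. Every position of the block is uniquely of the form $i+e$ with $i$ selected by $C_J$ and $0\le e<\delta$. The corresponding $|J|$ equations in \eqref{eq:obs} therefore read
\[
O\,y_{Jj}=E'(\xi_j)\,\hat c_{Jj},
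\]
where $O$ is upper triangular and invertible, and $E'$ has degree less than $\delta$. Neither $O$ nor $E'$ depends on $j$.

Put $E_J=O^{-1}E'$. The entries of $O$ and $E'$ are obtained as in the proof of Lemma \ref{lem:skeleton}. The coefficients of $E'$ form a matrix with at most $2r\delta=2K$ columns, so (F2) gives the cost.
\end{proof}

We still have to apply a different matrix $E_J(\xi_j)$ to each vector $\hat c_{Jj}$. Interpolating the vectors turns these separate products into one rectangular product.

\begin{lemma}\label{lem:poly}
Given $\widehat G$ and $\widehat B$, and under \eqref{eq:K}, all entries of $R^{-1}$ can be computed in
\[
n^2\,\frac{\mu(K,r)}{K^2}\,\pl(K)
\]
operations.
\end{lemma}
\begin{proof}
Lemmas \ref{lem:block}, \ref{lem:skeleton} and \ref{lem:degree} cost $n^2\pl(K)$ in total, because $r^2\le K$ and $K^{3/2}\le n$. Put $t=\lceil n/\delta\rceil$, so that $t\ge K\ge\alpha$. By Lemma \ref{lem:groups}, split the column indices into $t$ groups, each with at most $\delta$ distinct nodes.

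Fix a block $J$. For each group $g$, interpolate a polynomial vector $\beta_g(\xi)$ of degree less than $\delta$ with $\beta_g(\xi_j)=\hat c_{Jj}$ for all $j$ in $g$. This costs $rn\pl(K)$ for all groups together. Then form
\[
E_J(\xi)\,\begin{bmatrix}\beta_1(\xi)&\cdots&\beta_t(\xi)\end{bmatrix}.
\]
The product has degree less than $2\delta$, so we may compute it in $\F[\xi]/(\xi^{2\delta})$. It splits into at most $2\lceil t/K\rceil$ products of shape $K\times r\times K$, and a ring operation costs $\delta\pl(K)$. Hence it costs $(n/K)\,\mu(K,r)\pl(K)$ operations.

By Lemma \ref{lem:degree}, the value of its $g$-th column at $\xi_j$ is $y_{Jj}$ for every $j$ in $g$. These evaluations cost $Kt\delta\pl(K)=Kn\pl(K)$. Summing over the blocks and using $\mu(K,r)\ge K^2$ proves the bound.
\end{proof}

\section{Computation of sums at a constant cost per entry}\label{sec:sums}
The method of Section \ref{sec:poly} ends with multipoint evaluations, whose cost per entry grows with $K$. We now compute the products in \eqref{eq:T} without them. The idea is to store a small table from which each value $T_J(x_j)$ can be read in a bounded number of places. Many vectors $c_{Jj}$ then meet the same stored matrix, and can be multiplied by it together.

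The first lemma shows that certain sums of $k$ terms can be read in four places, however large $k$ is. We write $[w]=\{1,\dots,w\}$.

\begin{lemma}\label{lem:merge}
For all $k\ge1$ and $\eps>0$ there are integers $w_1,\dots,w_k$ and $\nu$ with the following property. Suppose we are given $\nu$ functions on the box $[w_1]\times\dots\times[w_k]$. Each has the form $f_1+\dots+f_k$, where the values of $f_h$ are known and do not depend on the $h$-th coordinate.

Then at most $\eps\nu w_1\cdots w_k$ additions produce a table of at most $\eps\nu w_1\cdots w_k$ cells such that every value of each of the $\nu$ functions is a signed sum of four cells. The addresses and signs do not depend on the functions.
\end{lemma}
\begin{proof}
Let $\Delta$ be a large even integer. Take a finite $\Delta$-regular graph of girth greater than $2k+2$ \cite{ES63}, with vertex set $\mathcal V$ and edge set $\mathcal E$. Orient its edges arbitrarily.

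For an edge $e$ from $u$ to $v$, the paths of length at most $k$ that start at $u$ and avoid $e$ form a tree rooted at $u$. For $h\in[k]$, let $\mathcal C_{e,h}$ be the set of its vertices of depth less than $h$. Let $\mathcal B_{e,h}$ be the set of its edges joining depth $h-1$ to depth $h$. By the girth condition:
\begin{itemize}
\item the edges with exactly one end in $\mathcal C_{e,h}$ are $e$ and the $(\Delta-1)^h$ edges of $\mathcal B_{e,h}$;
\item the sets $\{e\},\mathcal B_{e,1},\dots,\mathcal B_{e,k}$ are pairwise disjoint.
\end{itemize}

\emph{Arranging the data.} Put $w_h=2^{(\Delta-1)^h}$, and attach a variable $z_e\in\{0,1\}$ to every edge. For a given $e$, let the variables in $\mathcal B_{e,h}$ encode the $h$-th coordinate of the box. Let the remaining variables other than $z_e$ enumerate $2^{|\mathcal E|-1}/(w_1\cdots w_k)$ of the given functions. Define $\nu$ by
\[
\nu\,w_1\cdots w_k=|\mathcal E|\,2^{|\mathcal E|-1}=\tfrac{\Delta}{4}\,|\mathcal V|\,2^{|\mathcal E|}.
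\]
The data now consist of one function $\sum_hf_{e,h}(z)$ for each edge $e$. Here $f_{e,h}$ depends neither on $z_e$ nor on the variables in $\mathcal B_{e,h}$.

\emph{The table.} For each vertex $x$, tabulate
\[
g_x(z)=\sum_{(e,h):\;x\in\mathcal C_{e,h}}z_e\,f_{e,h}(z),\qquad z\in\{0,1\}^{\mathcal E}.
\]
Let $e$ go from $u$ to $v$. The term with index $(e',h)$ survives in $g_u-g_v$ only if $e'=e$ or $e\in\mathcal B_{e',h}$. In the first case it has the sign $+$. In the second case it does not depend on $z_e$. Therefore
\[
\sum_hf_{e,h}=(g_u-g_v)\big|_{z_e=1}-(g_u-g_v)\big|_{z_e=0},
\]
which is a signed sum of four cells.

\emph{The cost.} Fix a vertex $x$, and split the edges at $x$ into two halves. Consider a term $(e,h)$ of $g_x$. The vertex $x$ has depth $h-\sigma$ in the tree of $e$, for some $\sigma\in[k]$. All edges at $x$ but one lead down this tree, so one of the two halves consists of such edges only. Take the paths of length $\sigma$ that leave $x$ through this half. Their last edges form a subset of $\mathcal B_{e,h}$ of size at least $\Delta/2$, and this subset depends only on $x$, $\sigma$ and the half.

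Group the terms of $g_x$ by $\sigma$ and the half. This gives at most $2k$ partial sums, each independent of at least $\Delta/2$ variables. In all, $g_x$ has at most $k^2\Delta^k$ terms, and multiplication by $z_e\in\{0,1\}$ costs nothing. We tabulate the partial sums on their own variables and then add them. The number of additions for $g_x$ is at most
\[
2^{|\mathcal E|}\bigl(k^2\Delta^k2^{-\Delta/2}+2k\bigr)\le3k\,2^{|\mathcal E|}
\]
when $\Delta$ is large. The total cost and the table size are thus at most $(12k/\Delta)\,\nu w_1\cdots w_k$. Take $\Delta\ge12k/\eps$.
\end{proof}

Sums of this kind arise from an identity of Sch\"onhage \cite{S81}, which computes an outer product and an inner product together. Applying that identity along many coordinates is due to Coppersmith \cite{C82}. Alman and Vassilevska Williams \cite{AV26} showed that the resulting products are shared among many outputs. We need the following simple case. For $\ell\ge2$ put
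\[
\Lambda'=[2]^{\ell-1},\qquad \Lambda''=[\ell]\times[3]^{\ell-1},\qquad \Lambda=\Lambda'\times\Lambda'',\qquad \Omega=[2]^\ell\times[3]^\ell .
\]
Note that $|\Omega|=(6/\ell)|\Lambda|$. For $\lambda=(a',i,b')\in\Lambda$ and $\gamma\in[2]\times[3]$, let $\phi_\gamma(\lambda)\in\Omega$ be obtained by inserting the two components of $\gamma$ into $a'$ and $b'$ at position $i$.

\begin{lemma}\label{lem:schonhage}
Let $\mathbf s_{a'}$, $a'\in\Lambda'$, and $\mathbf t_{i,b'}$, $(i,b')\in\Lambda''$, be vectors of even length $d$. There are functions $u,v$ on $\Omega$ and $\bar u,\bar v$ on $\Lambda$, with values in $\F^{d/2}$, such that
\[
\mathbf s_{a'}\cdot\mathbf t_{i,b'}=\bar u(\lambda)\cdot\bar v(\lambda)+\sum_{\gamma\in[2]\times[3]}(u\cdot v)(\phi_\gamma(\lambda)),\qquad \lambda=(a',i,b').
\]
Here $u,\bar u$ are fixed linear functions of the vectors $\mathbf s$, and $v,\bar v$ are fixed linear functions of the vectors $\mathbf t$.
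\end{lemma}
\begin{proof}
Split vectors into halves, $\mathbf s=(s',s'')$ and $\mathbf t=(t',t'')$, and form the arrays
\[
\mathsf U(\mathbf s)=\begin{bmatrix}s'&s''&0\\-s'&-s''&0\end{bmatrix},\qquad
\mathsf V(\mathbf t)=\begin{bmatrix}t'&t''&-t'-t''\\0&0&0\end{bmatrix}.
\]
The columns of $\mathsf U$ and the rows of $\mathsf V$ sum to zero. The six inner products of corresponding entries sum to $\mathbf s\cdot\mathbf t$.

For $(a,b)\in\Omega$, let $a_{-i}$ and $b_{-i}$ be the strings with position $i$ deleted. Put
\[
u_i(a,b)=\mathsf U(\mathbf s_{a_{-i}})_{a_ib_i},\quad v_i(a,b)=\mathsf V(\mathbf t_{i,b_{-i}})_{a_ib_i},\quad u=\sum_iu_i,\quad v=\sum_iv_i .
\]
Fix $\lambda=(a_{-i},i,b_{-i})$ and let $(a_i,b_i)$ vary. The function $u-u_i$ does not depend on $b_i$, and $v-v_i$ does not depend on $a_i$. Since $\sum_{a_i}u_i=0$ and $\sum_{b_i}v_i=0$, both $u_i\cdot(v-v_i)$ and $(u-u_i)\cdot v_i$ sum to zero. Hence
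\[
\sum_{a_i,b_i}u\cdot v=\mathbf s_{a_{-i}}\cdot\mathbf t_{i,b_{-i}}+\Bigl(\sum_{a_i}(u-u_i)\Bigr)\cdot\Bigl(\sum_{b_i}(v-v_i)\Bigr).
\]
Take $\bar u=-\sum_{a_i}(u-u_i)$ and $\bar v=\sum_{b_i}(v-v_i)$.
\end{proof}

The data structure of \cite{AV26} reads an entry of a product with inner dimension $d$ in $d^{\,q}$ operations, for any fixed $q>0$. The bound of Lee \cite{L26} gives a constant number of nonscalar multiplications per entry. We need the total number of cells read to be an absolute constant. The next lemma achieves this, although only for outer dimensions far larger than those papers require.

\begin{lemma}\label{lem:probe}
For all $d\ge1$ and $\eps>0$ there is an $N_0$ with the following property. Let $S\in\F^{N_1\times d}$ and $S'\in\F^{d\times N_2}$, where $N_1,N_2\ge N_0$. Then at most $\eps N_1N_2$ operations produce a table of at most $\eps N_1N_2$ cells, such that every entry of $SS'$ has the form
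\[
\zeta'\zeta_0\pm\zeta_1\pm\dots\pm\zeta_{24}.
\]
Here $\zeta',\zeta_0,\dots,\zeta_{24}$ are cells, and $\zeta'$ depends on $S'$ alone. The addresses and signs depend only on $d,\eps,N_1,N_2$. In particular, $SS'$ can be computed in $(25+\eps)N_1N_2$ operations.
\end{lemma}
\begin{proof}
Padding with zeros, we may assume $d=2^k$ with $k\ge1$. Let $\eta=\eps/27$, and take $w_1,\dots,w_k,\nu$ from Lemma \ref{lem:merge} for $k$ and $\eta$. Choose $\ell\ge2$ so large that
\[
12kd/\ell\le\eta,\qquad \prod_{h=1}^k(1+6w_h/\ell)\le2 .
\]
Cover $SS'$ by tiles whose rows are indexed by $(\Lambda')^k$ and whose columns are indexed by $(\Lambda'')^k$, again padding with zeros. For large $N_0$ the tiles have at most $2N_1N_2$ entries in total.

An entry of a tile has an index $\lambda=(\lambda_1,\dots,\lambda_k)\in\Lambda^k$. Apply Lemma \ref{lem:schonhage} to $\lambda_1$, keeping the other row and column indices as parameters. For each fixed $\lambda_1$, the term $\bar u\cdot\bar v$ is again a matrix product. It has rows $(\Lambda')^{k-1}$, columns $(\Lambda'')^{k-1}$ and inner dimension $d/2$. Continuing with $\lambda_2,\dots,\lambda_k$, we write the entry as
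\begin{equation}\label{eq:expand}
\zeta'(\lambda)\,\zeta_0(\lambda)+\sum_{\gamma\in[2]\times[3]}\;\sum_{h=1}^k\pi_h\bigl(\lambda_1,\dots,\lambda_{h-1},\phi_\gamma(\lambda_h),\lambda_{h+1},\dots,\lambda_k\bigr).
\end{equation}
Here $\zeta_0(\lambda)$ is a linear form in $S$, and $\zeta'(\lambda)$ is a linear form in $S'$. Each value of $\pi_h$ is an inner product, of length at most $d$, of linear forms in $S$ with linear forms in $S'$.

The forms in $S$ are the same for all tiles in a row of tiles. The forms in $S'$ are the same for all tiles in a column of tiles. Computing and storing all of them thus costs $\mathcal{O}(N_1+N_2)$, with a constant depending on $d$ and $\eps$. Each $\pi_h$ has $(6/\ell)|\Lambda|^k$ values per tile. So all the $\pi_h$ cost at most $2d\cdot k\cdot(6/\ell)\cdot2N_1N_2\le2\eta N_1N_2$ operations.

Now fix $\gamma$. For each $h$, cut every fiber of $\phi_\gamma$ into lists of length $w_h$, filling the last list by repeating an element. The total length of these lists is at most
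\[
|\Lambda|+w_h|\Omega|=(1+6w_h/\ell)\,|\Lambda| .
\]
Choosing one list for each $h$ gives a box $[w_1]\times\dots\times[w_k]$. On this box, the $h$-th term of the inner sum in \eqref{eq:expand} does not depend on the $h$-th coordinate. The boxes of all tiles cover the entries and have total volume at most $4N_1N_2$.

Apply Lemma \ref{lem:merge} to $\nu$ boxes at a time, filling the last batch with zero functions. At a cost of $4\eta N_1N_2+\mathcal{O}(1)$ operations and cells, the inner sum becomes a signed sum of four cells. The six values of $\gamma$ give $24$ cells. The total cost and table size are at most $26\eta N_1N_2+\mathcal{O}(N_1+N_2)$, which is at most $\eps N_1N_2$ for large $N_0$.
\end{proof}

We now use Lemma \ref{lem:probe} twice: once across the blocks, to evaluate the transfer matrices, and once inside the table that this produces.

\begin{lemma}\label{lem:sums}
For every $r$ there is a $K_0$ such that the following holds for each $K\ge K_0$ and all $n$ that are large enough in terms of $r$ and $K$. Suppose we are given $t=\lceil n/K\rceil$ polynomial matrices $T_J$ of size $K\times r$ and degree at most $K$, nodes $x_1,\dots,x_n$, and vectors $c_{Jj}\in\F^r$. Then all $tn$ products $T_J(x_j)c_{Jj}$ can be computed in $649.2\,n^2$ operations.
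\end{lemma}
\begin{proof}
Fix one of the $Kr$ positions in the matrices $T_J$. The values of that entry, for all $J$ and all nodes, form a $t\times n$ product $SS'$. Here $S$ holds the coefficients of the entry, and $S'=[x_j^e]$ has size $(K+1)\times n$. Apply Lemma \ref{lem:probe} with $d=K+1$ and a tolerance $\eta$ to be chosen below.

The matrix $S'$, the addresses and the signs are the same for all $Kr$ positions. Collect the cells with a common address $a$ into a $K\times r$ matrix $\Phi_a$. There are at most $\eta tn$ such matrices, and
\[
T_J(x_j)\,c_{Jj}=\sum_{l=0}^{24}\Phi_{a_l(J,j)}\bigl(\theta_l(J,j)\,c_{Jj}\bigr).
\]
The scalar $\theta_0(J,j)$ is the cell $\zeta'$, and the other $\theta_l(J,j)$ are $\pm1$.

It remains to compute these $25tn$ matrix-vector products. For each $a$, collect the vectors to be multiplied by $\Phi_a$ into batches of $K$ columns, filling the last batch with zeros. This gives at most $25tn/K+\eta tn$ products of shape $K\times r\times K$. By Lemma \ref{lem:probe} with $d=r$, each costs at most $25.001K^2$ operations when $K\ge K_0$.

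Dividing the total cost by $Ktn$, we get at most
\[
\frac1t+r\eta+\frac{25r}{K}+25.001\,(25+\eta K)+24 .
\]
The terms account for the powers of the nodes, the matrices $\Phi_a$, the scaling of the vectors, the batched products and the final sums. Take $K_0\ge1000r$, then $\eta$ small in terms of $r$ and $K$, and then $n$ large. The expression is then less than $649.1$. Since $Kt\le n+K$, the lemma follows.
\end{proof}

\section{Inversion algorithm}\label{sec:algo}
Algorithm \ref{algo} takes as input the coefficients $\tau_k$, the generators of $Q$, the nodes and the matrices $G$ and $B$. It has one parameter $\delta$, subject to \eqref{eq:K}, and a choice of final step.

\begin{algorithm}[ht]
\caption{Inversion of quasiseparable Vandermonde-like matrices of order $m$}\label{algo}
\begin{algorithmic}[1]
\State Compute $p_i,A_i,q_i$ by Lemma \ref{lem:state}, and group the nodes by Lemma \ref{lem:groups}.
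\State Compute $\widehat G=R^{-1}G$ and $\widehat B=BR^{-1}$ by Lemma \ref{lem:gen}.
\State Cut the rows into blocks of length $K=r\delta$. Compute $W_J,P_J,H_J,A_J$ by Lemma \ref{lem:block}.
\State Compute all $c_{Jj}$ and $C_Jy_{Jj}$ by Lemma \ref{lem:skeleton}.
\State Recover all $y_{Jj}$ in one of two ways:
\Statex \quad (i) form the matrices $T_J$ in \eqref{eq:T} and apply Lemma \ref{lem:sums};
\Statex \quad (ii) form the matrices $E_J$ of Lemma \ref{lem:degree} and proceed as in Lemma \ref{lem:poly}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\F$ be any field, and let $Q$ be a system of polynomials over $\F$ given by generators of order $m$. Let $x_1,\dots,x_n$ be nonzero nodes, and let $G\in\F^{n\times\alpha}$ and $B\in\F^{\alpha\times n}$. Suppose that the matrix $R$ defined by \eqref{eq:disp} is invertible, and put $r=\alpha+m+1$. Then all entries of $R^{-1}$ can be computed deterministically in
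\begin{enumerate}
\item[(a)] at most $650\,n^2$ operations, if $n\ge n_0(r)$, where the threshold $n_0(r)$ does not depend on the data;
\item[(b)] $n^2(\log r)^{\mathcal{O}(1)}$ operations, if $r\le n^{1/11}$;
\item[(c)] $\mathcal{O}(r^\eps n^2)$ operations for every fixed $\eps>0$, if $r\le n^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm \ref{algo} is correct by \eqref{eq:T} and Lemma \ref{lem:degree}. Steps 1 and 2 take at most $n^2/2+r^3n\pl(n)$ operations.

(a) Fix $r$. Choose $\delta\ge r$ so large that $K=r\delta$ is at least the $K_0$ of Lemma \ref{lem:sums}, and that the term $n^2(r^2/K)\pl(K)$ in Lemma \ref{lem:skeleton} is at most $0.1\,n^2$. With $r$ and $K$ fixed, step 3, the rest of step 4 and the construction of the $T_J$ cost $\mathcal{O}(n)$. Pad the last $T_J$ with zero rows if necessary, and use step 5(i). The total is at most
\[
(0.5+0.1+649.2)\,n^2+o(n^2),
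\]
which is less than $650\,n^2$ for large $n$.

For the other two parts, note that $r^3\le n$ implies $r^3n\pl(n)\le n^2\pl(r)$. Indeed, if $n\le r^4$ then $\log n\le4\log r$, and otherwise $r^3n\le n^{7/4}$. By Lemma \ref{lem:poly}, the algorithm with step 5(ii) therefore costs
\begin{equation}\label{eq:general}
n^2\,\frac{\mu(K,r)}{K^2}\,\pl(K)
\end{equation}
for every choice of $\delta$ that satisfies \eqref{eq:K}.

(b) Take $\delta=r^5$. Then $K=r^6$ and $K\delta=r^{11}\le n$. Since $1/6<0.172$, (F4) bounds \eqref{eq:general} by $n^2\pl(r)$.

(c) Take $\delta=r$. Then $K=r^2$ and $K\delta=r^3\le n$. By (F5), applied with $\eps/2$, the bound \eqref{eq:general} is $\mathcal{O}(r^\eps n^2)$.
\end{proof}

\begin{remark}
The case $m=2$ contains the three families of \cite[Theorem 7.1]{PBO14}. The case $\alpha=1$ gives the same three bounds for the polynomial Vandermonde matrix $V_Q$ with distinct nonzero nodes. In particular, for $(H,m)$-quasiseparable polynomials with $m=\mathcal{O}(n^{1/3-\eps})$, its inverse can be computed in $n^{2+o(1)}$ operations.
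\end{remark}

\section{Conclusion}
We have shown that the displacement rank and the quasiseparable order need have almost no effect on the cost of inverting a Vandermonde-like matrix explicitly. For any fixed values of the two, the cost per entry is eventually below an absolute constant. When $\alpha+m+1\le n^{1/3}$, the total cost is $n^{2+o(1)}$. Both bounds start from the transfer matrices of blocks of rows. The first reads their values from a small table, and the second lowers their degree with the help of a few rows of the inverse.

The algorithms are of theoretical interest. The threshold $n_0(r)$ given by our proof is an iterated exponential in $r$, and we make no claim about numerical stability. We have not proved a bound of $\mathcal{O}(n^2)$ when $m$ is a power of $n$, and we do not know whether the exponent $1/3$ in Theorem \ref{thm:main}(c) can be raised.

\end{document}
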